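# Centro-symmetry and the number of sources that a sensor array can identify

Claude

*Autonomous unpublished manuscript*

***Abstract*—For L-shaped, frame-shaped and triangular arrays with $I$ sensors, source separation is known to be generically unique up to $I-3$ sources and non-unique beyond $I-1$. We ask which property of the geometry fixes the true threshold. The answer is centro-symmetry, and it lowers the threshold. We assume noiseless data, a known array response, a signal matrix of full column rank and $d$ real parameters per source. Let the largest centro-symmetric subarray of a far-field array have $w$ sensors. We prove that $R$ sources are generically identifiable if $2(I-R)-\max(w-R,0)$ exceeds $d$, and generically not identifiable if it is less than $d$. Arrays that are far from symmetric therefore identify $I-1-\lfloor d/2\rfloor$ sources, whereas the known bound is $I-1-d$. For planar arrays with $I\ge7$ that lie neither on a parabola nor on two parallel lines, the threshold is exactly $I-3$ if the array is centro-symmetric and exactly $I-2$ otherwise. Every linear array that is not centro-symmetric generically identifies $I-1$ sources. For $d\ge2$ the criterion extends to nondegenerate analytic responses, including the phase-only near-field model.**

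***Index Terms*—array processing, centro-symmetry, generic identifiability, near-field, trisecant lemma.**

## I. Introduction

Sørensen, Domanov and De Lathauwer [1] used the coupled Canonical Polyadic Decomposition (CPD) to analyze arrays with several shift-invariances. For L-shaped, frame-shaped and triangular arrays with $I$ sensors they proved that $R\le I-3$ sources are generically identifiable and that $R\le I-1$ is necessary. They also showed that centro-symmetry supplies shift-invariances that their algorithm can use. Of their three arrays, only the frame is centro-symmetric, yet all three receive the same bounds. Does centro-symmetry affect how many sources can be identified?

The classical uniqueness conditions of Wax and Ziskind [2] rest on the linear independence of all sufficiently small sets of steering vectors. Responses with several parameters per source were studied in [3]. Generic bounds that need no such hypothesis follow from the theorem of Domanov and De Lathauwer [4] and from the generalized trisecant lemma [5, Prop. 2.6]; see also [6] for uniform grids. These tools treat the $d$ parameters as complex numbers and give $R\le I-d-1$. Ranestad, Seigal and Wang [7] studied real spans of real points of a real variety, where the threshold for an isolated intersection is the same as in the complex case.

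Array processing falls between these settings, because the parameters are real and the amplitudes are complex. Two known facts suggest a role for symmetry. Centro-symmetric arrays admit real-valued processing [8], and symmetric linear arrays have special families of ambiguities [9], [10], [11]. To our knowledge, it has not been shown that symmetry is the only mechanism by which the real parameter count can fail.

In this paper we prove such a statement. It is a trisecant lemma for complex spans of points on a real manifold. It leaves at most one value of $R$ undecided, and we settle that value for a large class of arrays, including those of [1] apart from the smallest sizes. The results concern uniqueness. We do not claim that the algorithm of [1] attains the new bounds.

Section II describes the model. Section III states the identifiability conditions, and Section IV applies them to specific arrays. Section V concludes. The longer proofs are in the appendices.

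*Notation:* We write $i=\sqrt{-1}$, $f^*$ for the complex conjugate, and $df(t)$ for the differential of $f$ at $t$. "Generic" means outside a set of Lebesgue measure zero.

## II. Array model

### A. Data model

Consider the factorization
$$\mathbf X=\mathbf A\mathbf S^T\in\mathbb C^{I\times K},\qquad \mathbf A=[\mathbf a(t_1)\ \dots\ \mathbf a(t_R)],\tag{1}$$
where $1\le R<I$ and $\mathbf S$ has full column rank. The parameters $t_r$ lie in a connected open set $\Omega\subset\mathbb R^d$. The response $\mathbf a:\Omega\to\mathbb C^I\setminus\{\mathbf 0\}$ is known and real analytic. We assume throughout that

- **(A1)** the functions $a_1,\dots,a_I$ are linearly independent over $\mathbb C$;
- **(A2)** the vectors $\mathbf a,\partial_1\mathbf a,\dots,\partial_d\mathbf a$ are linearly independent over $\mathbb C$ at some point.

For a *phase-only* response $a_j=e^{i\tau_j}$ with real $\tau_j$, (A2) says that the differences $\tau_j-\tau_1$ have a Jacobian of rank $d$ at some point.

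The main example is the *far-field model*
$$a_j(t)=e^{ip_j^Tt},\tag{2}$$
where the sensor positions $p_j$ are distinct and affinely span $\mathbb R^d$. They need not lie on a grid. The planar arrays of [1] correspond to $d=2$, with $t$ a fixed multiple of $\sin\phi\,[\cos\theta,\ \sin\theta]^T$. Generic $t$ is then the same as generic $(\phi,\theta)$.

### B. Uniqueness and ghosts

We call (1) *unique* if every factorization of $\mathbf X$ of the same form, with at most $R$ terms and parameters in $\Omega$, agrees with it up to permutation and scaling of columns. In particular, competing factorizations may not use damped exponentials.

Put $\Gamma=(t_1,\dots,t_R)$. A point $t_0\in\Omega$ is a *ghost* of $\Gamma$ if $\mathbf a(t_0)$ lies in the range of $\mathbf A$ but is not proportional to a column of $\mathbf A$. By (A1), $\mathbf A$ generically has full column rank. In that case $\mathbf X$ and $\mathbf A$ have the same range, and (1) is unique if and only if $\Gamma$ has no ghost.

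### C. Real cores

Let $V$ be the complex span of $a_1,\dots,a_I$. A *real core* is a real linear subspace $W\subset V$ such that $fg^*$ is real-valued for all $f,g\in W$. Equivalently, at each point the values of the functions in $W$ lie on one real line through $0\in\mathbb C$. By analyticity, it suffices to check this on an open subset of $\Omega$.

We denote the largest real dimension of a real core by $w$. A real basis of $W$ is also independent over $\mathbb C$, so $w\le I$.

## III. Identifiability conditions

### A. Generic uniqueness and non-uniqueness

A ghost has $d$ real coordinates and must satisfy $I-R$ complex equations. If $w>R$, then $w-R$ of these equations can be chosen in a real core, and each of those is only one real equation. This leads to the count
$$m(R)=2(I-R)-\max(w-R,0).\tag{3}$$
The following theorem shows that no other dependence among the equations matters.

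**Theorem III.1.** *Consider (1) under (A1) and (A2).*

1. *Assume that $d\ge2$, or that $d=1$ and the response is (2). If $m(R)>d$, then (1) is unique for generic $\Gamma$.*
2. *If $m(R)<d$, then (1) is non-unique for generic $\Gamma$.*

*Proof:* See Appendix A, and Appendix B for $d=1$. ∎

The condition $m(R)>d$ is equivalent to
$$R\le\min\big(I-1-\lfloor d/2\rfloor,\ \ 2I-w-d-1\big).\tag{4}$$
For $w=I$ this is the known bound $I-d-1$. For $w\le I-\lceil d/2\rceil$ it is $I-1-\lfloor d/2\rfloor$. Since $m$ is strictly decreasing, at most one value of $R$ has $m(R)=d$. We call this value *critical*.

### B. Real cores come from centro-symmetric subarrays

**Theorem III.2.** *Let $a_j=e^{i\tau_j}$ be phase-only, and let $\Lambda$ be the additive group generated by $T=\{\tau_1,\dots,\tau_I\}$. Assume that the functions $e^{i\tau}$, $\tau\in\Lambda$, are linearly independent. Then $w$ is the largest size of a subset of $T$ that is invariant under a reflection $\tau\mapsto\tau_0-\tau$. In particular, in model (2), $w$ is the number of sensors in a largest centro-symmetric subarray.*

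*Proof:* Given an invariant subset, multiply the real span of its functions $\cos(\tau_j-\tau_0/2)$ and $\sin(\tau_j-\tau_0/2)$ by $e^{i\tau_0/2}$. The result is a real core whose dimension is the size of the subset.

Conversely, identify $\Lambda$ with some $\mathbb Z^\mu$ and order it lexicographically. Let $\mathrm{hi}(f)$ and $\mathrm{lo}(f)$ be the largest and smallest phase occurring in $f$. Both are additive under multiplication. Let $W$ be a real core and fix a nonzero $g\in W$.

Since $fg^*=gf^*$ for $f\in W$, every nonzero $h$ in the complex span of $W$ satisfies $hg^*=g\tilde h$, where $\tilde h$ has phases in $-T$. Hence
$$\mathrm{hi}(h)=\tau_0+\mathrm{hi}(\tilde h),\qquad \tau_0=\mathrm{hi}(g)+\mathrm{lo}(g).$$
On that span, $\mathrm{hi}$ takes $\dim W$ different values. All of them lie in the invariant set $T\cap(\tau_0-T)$. ∎

### C. The critical number of sources

At the critical value uniqueness can hold, as a uniform linear array with $R=I-1$ shows. Under the following conditions it cannot. A *convex quadric* is the zero set of a quadratic polynomial whose quadratic part is nonzero and positive semidefinite.

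**Theorem III.3.** *Consider model (2) with $d\ge2$, $I>\binom{d+2}{2}$ and $m(R)=d$. Assume that either*

1. *the sensors do not lie on a convex quadric, or*
2. *$d=2$ and the sensors lie on an ellipse.*

*Then (1) is non-unique for a set of $\Gamma$ of positive measure.*

*Proof:* See Appendix C. ∎

Note that the first condition holds whenever some sensor lies in the interior of the convex hull of the array. Note also that $\Omega$ may be arbitrarily small, so these ghosts are not caused by spatial aliasing.

## IV. Case studies and applications in array processing

### A. Planar arrays

For $d=2$, the right-hand side of (4) depends only on whether $w=I$. The convex quadrics that contain three non-collinear points are ellipses, parabolas and pairs of parallel lines. Theorems III.1–III.3 thus give the following result.

**Corollary IV.1.** *Consider model (2) with $d=2$. The factorization (1) is generically unique if*
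$$R\le\begin{cases}I-3,&\text{the array is centro-symmetric},\\ I-2,&\text{otherwise}.\end{cases}\tag{5}$$
*If $I\ge7$ and the sensors lie neither on a parabola nor on two parallel lines, then (5) is also necessary for generic uniqueness.*

Each of the first three arrays below has two non-parallel lines with at least three sensors each. Hence it lies on no parabola and on no pair of parallel lines. The L-shaped and triangular arrays have a triangular convex hull, so they are not centro-symmetric.

| Array | $I$ | Sufficient bound in [1] | Exact threshold |
|---|---|---|---|
| L-shaped, $I_1,I_2\ge3$, $I\ge7$ | $I_1+I_2-1$ | $I_1+I_2-4$ | $I_1+I_2-3$ |
| Triangular, $M\ge4$ | $3M-3$ | $3M-6$ | $3M-5$ |
| Frame-shaped, $I_1,I_2\ge3$ | $2I_1+2I_2-4$ | $2I_1+2I_2-7$ | $2I_1+2I_2-7$ |
| Uniform circular, odd | $I\ge7$ | | $I-2$ |
| Uniform circular, even | $I\ge8$ | | $I-3$ |

The bound of [1] is therefore sharp for the frame and not for the other two arrays. Circular arrays with seven and with eight sensors both identify exactly five sources. Likewise, a frame that loses a corner sensor still identifies as many sources as before.

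### B. Linear arrays and multidimensional harmonic retrieval

*1) Linear arrays:* For $d=1$, (4) shows that every array that is not centro-symmetric generically identifies $I-1$ sources. Thinned linear arrays do have ambiguities [9]–[11]. Without symmetry, however, the configurations of at most $I-1$ sources that they affect form a null set.

*2) Multidimensional arrays:* Let $d\ge2$ uniform linear arms start at the origin and run along the positive coordinate axes of $\mathbb R^d$. A centro-symmetric subarray either lies in one arm or has two sensors. Hence $w\le I-(d-1)\le I-\lceil d/2\rceil$, and (4) becomes $R\le I-1-\lfloor d/2\rfloor$. For a full rectangular grid, $w=I$ and the bound remains $I-1-d$.

### C. Volumetric arrays and near-field sources

*1) Volumetric arrays:* Let $a_j=e^{i\kappa p_j^Tb}$ with $\kappa\neq0$. Here the $p_j\in\mathbb R^3$ are distinct and not collinear, and $b$ ranges over an open patch of the unit sphere, so $d=2$.

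Exponentials with distinct $p$ are linearly independent on the sphere. To see this, restrict a relation to a great circle in whose plane the $p$ have distinct projections. Continue the angle to $\vartheta+iy$. For suitable $\vartheta$, one term dominates as $y\to\infty$. Theorem III.2 therefore applies, and (5) is again sufficient.

*2) Near-field sources:* Up to column scaling, the near-field model in [1] is a special case of
$$a_j(t)=e^{-i\kappa\|t-p_j\|},\tag{6}$$
where $\kappa\ne0$, $t\in\Omega$ is the source position, and the $p_j\in\mathbb R^d\setminus\Omega$ are distinct.

**Corollary IV.2.** *Consider (6) with $d\in\{2,3\}$. Assume that the range differences have a Jacobian of rank $d$ at some point of $\Omega$. Then (1) is generically unique for $R\le I-2$. If $d=3$, it is generically non-unique for $R=I-1$.*

*Proof:* The functions $\|t-p_j\|$ are linearly independent modulo constants, since a relation extends analytically to $\mathbb R^d\setminus\{p_1,\dots,p_I\}$ and only the $j$th term is singular at $p_j$. They are algebraic, so their transcendence degree equals the rank of their Jacobian. By Ax's theorem (Theorem B.1), the $a_j$ are algebraically independent. Thus (A1) holds and Theorem III.2 gives $w=2$. Now apply Theorem III.1. ∎

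## V. Conclusion

For far-field arrays and a signal matrix of full column rank, generic identifiability is determined, up to one critical value of $R$, by the number of sensors, the number of real parameters and the size of the largest centro-symmetric subarray. The symmetry that simplifies computation is also what can push the threshold below the real parameter count. For the planar arrays covered by Corollary IV.1, its cost is exactly one source. We have not classified the critical case for arrays and responses outside Theorem III.3.

## Appendix A: Proof of Theorem III.1

Put $q=I-R$ and
$$L(\Gamma)=\{f\in V:f(t_1)=\dots=f(t_R)=0\}.$$
The vector $\mathbf a(t)$ lies in the range of $\mathbf A$ if and only if every $f\in L(\Gamma)$ vanishes at $t$.

A nonzero analytic function does not vanish at a generic point. Together with (A1) and (A2), this gives the following facts on an open set of $\Gamma$ of full measure.

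- **(F1)** $\dim_{\mathbb C}L(\Gamma)=q$.
- **(F2)** The functions in $V$ that vanish at $j$ of the sources, and have zero differential at a given one of them, form a space of dimension $\max(I-j-d,0)$.
- **(F3)** For a fixed real core $W$, $\dim_{\mathbb R}(W\cap L(\Gamma))=\max(\dim W-R,0)$.

Consider the real linear map $f\mapsto\operatorname{Re}(c\,df(t_r))$ on $L(\Gamma)$, where $c\in\mathbb C\setminus\{0\}$. Its rank does not depend on $c$. Let $\delta\le d$ be its largest rank over all $\Gamma$ that satisfy (F1). This number does not depend on $r$, and it is attained on an open set of full measure.

**Lemma A.1.** *We have $\delta\le m(R)$. If $\delta<d$, then generic $\Gamma$ has a ghost.*

*Proof:* Clearly $\delta\le2q$. Suppose $w>R$. Take a real core $W$ of dimension $w$, a generic $\Gamma$, and $g\in W$ with $g(t_1)\ne0$. For $f\in W\cap L(\Gamma)$ the ratio $f/g$ is real near $t_1$. Hence $f$ lies in the kernel of the above map for $r=1$ and $c=i/g(t_1)$. By (F3), $\delta\le2q-(w-R)$.

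For the second claim, a basis of the functions in $V$ that vanish at $t_2,\dots,t_R$ defines a map from a neighborhood of $t_1$ to $\mathbb{CP}^q$. For generic $\Gamma$ this map has constant rank $\delta$. If $\delta<d$, its fiber through $t_1$ has positive dimension. By (A2), the other points of this fiber near $t_1$ are ghosts. ∎

Lemma A.1 proves part 2. For part 1, assume that $m(R)>d$ and that ghosts occur with positive measure. We may replace $R$ by the smallest number of sources for which they do. Then $R\ge2$, and still $m(R)>d$. In particular, $2q>d$.

*Step 1: An analytic family of ghosts.* The pairs $(t_0,\Gamma)$ for which (F1) holds and $t_0$ is a ghost form an analytic subset of an open set. Such a set is a countable union of analytic manifolds. By Sard's theorem, one of them projects submersively to $\Omega^R$ at some point. On an open set $\mathcal U\subset\Omega^R$ we therefore have analytic functions $t_0(\Gamma)$ and $c_r(\Gamma)$, with $c_0=1$, such that
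$$\sum_{r=0}^Rc_r\,\mathbf a(t_r)=\mathbf 0.\tag{7}$$
By minimality of $R$, no $c_r$ vanishes identically. Shrink $\mathcal U$ to a product of balls on which no $c_r$ vanishes, (F1) and (F2) hold, and the rank $\delta$ is attained for all $r\geq1$.

*Step 2: A common kernel.* As in the classical trisecant lemma, we differentiate (7). Put
$$F_r=\{f\in L(\Gamma):\operatorname{Re}(c_r\,df(t_r))=0\},\qquad 0\le r\le R.$$
Every $f\in L(\Gamma)$ also vanishes at $t_0$. Differentiation with respect to $t_r$, $r\ge1$, therefore gives
$$c_r\,df(t_r)+c_0\,df(t_0)\,\frac{\partial t_0}{\partial t_r}=0.$$
The matrix $\partial t_0/\partial t_r$ is real, so $F_0\subset F_r$.

The tuple $(t_0,t_2,\dots,t_R)$ satisfies (F1) and has the same space $L(\Gamma)$. Hence $\dim F_0\ge2q-\delta=\dim F_r$. It follows that all $F_r$ equal one space $F(\Gamma)$, of real dimension
$$e=2q-\delta\ge2q-d\ge1.\tag{8}$$

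*Step 3: We have $q\le d$.* Fix $t_2,\dots,t_R$ and let $t=t_1$ vary in its ball. Suppose $q>d$. Then there are independent $f,g\in V$ that vanish at $t_2,\dots,t_R$ and have zero differential at $t_2$.

For $h=g(t)f-f(t)g$, both $h$ and $ih$ belong to $F_2=F_1$. Thus $dh(t)=0$, that is, $g\,df=f\,dg$ at every $t$ in the ball. This makes $f$ and $g$ proportional, a contradiction.

If $d=1$, we conclude that $R=I-1$, and $m(R)>1$ gives $w<I$. Appendix B excludes this case. From now on, $d\ge2$.

*Step 4: Moving one source.* Again fix $t_2,\dots,t_R$ and vary $t=t_1$. Divide (7) by $c_2$, which only multiplies $F(\Gamma)$ by a nonzero scalar. Write $F(t)$ for the resulting space and put $c=c_1/c_2$. The real vector space
$$E=\{f\in V:f(t_2)=\dots=f(t_R)=0,\ \operatorname{Re}df(t_2)=0\}$$
does not depend on $t$, and $F(t)=\{f\in E:f(t)=0\}$. Since $E\neq0$, its dimension is $e+1$ or $e+2$.

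Let $\sigma(t)$ and $\rho(t)$ be the real and imaginary parts of the functional $f\mapsto c(t)f(t)$ on $E$. Their common kernel is $F(t)$. By Step 2, $d\sigma$ vanishes on $F(t)$. So if $\dim E=e+2$, there are real analytic one-forms $\alpha,\beta$ with
$$d\sigma=\alpha\,\sigma+\beta\,\rho.$$
There are three cases.

- **(a)** $\dim E=e+1$. Evaluation at each $t$ has real rank one on $E$. Hence $E$ is a real core containing every $F(t)$.
- **(b)** $\dim E=e+2$ and $\beta\equiv0$. Then $\ker\sigma(t)$ does not depend on $t$. On this kernel $c(t)f(t)$ is purely imaginary, so it is a real core containing every $F(t)$.
- **(c)** $\dim E=e+2$ and $\beta\ne0$ on a dense open set.

*Step 5: Case (c) does not occur.* Where $\beta\ne0$, the map from $t$ to the line spanned by $\sigma(t)$ has rank one. Locally, $\sigma(t)$ is therefore proportional to $\gamma(s(t))$, where $s$ is a real-valued submersion and $\gamma$ is a curve of functionals. Moreover,
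$$\operatorname{span}\{\sigma,\rho\}=\operatorname{span}\{\gamma,\gamma'\}.$$
Thus $F(t)$ depends only on $s(t)$. Every $f\in F(t)$ vanishes on the level set of $s$ through $t$, so $\operatorname{Im}(c\,df(t))$ is a multiple of $ds$.

By Step 3 and (F2), the map $f\mapsto\operatorname{Im}(c\,df(t))$ is injective on $F(t)$. Hence $e=1$ and $\dim E=3$. Now (8) gives $d=2q-1$, and $d\ge2$ gives $q\le d-1$. By (F2) with $j=R-1$,
$$f\mapsto\operatorname{Im}df(t_2)\quad\text{is injective on }E.\tag{9}$$

Let $f_\Gamma$ span $F(\Gamma)$; locally it can be chosen analytic in $\Gamma$. We claim that, for every $\Gamma\in\mathcal U$ and $r\geq1$, it vanishes on the smooth hypersurface $\{\operatorname{Im}(c_rf_\Gamma)=0\}$ near $t_r$.

By symmetry, take $r=1$. In case (c) we have just shown that $f_\Gamma$ vanishes on a hypersurface through $t_1$, for a dense set of $t_1$. In cases (a) and (b), divide $f_\Gamma$ by an element of the core that does not vanish at $t_1$; one exists for a dense set of $t_1$. The quotient is real and has nonzero differential, so it too vanishes on a hypersurface. The claim thus holds for a dense set of $\Gamma$. By the implicit function theorem, the hypersurfaces are locally connected analytic graphs over a fixed domain that vary continuously with $\Gamma$. The claim therefore holds for all $\Gamma$.

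Return to case (c). Identify $E$ with $\mathbb R^3$, so that $F(t)$ is spanned by $f_s=\gamma(s)\times\gamma'(s)$. The line spanned by $f_s$ is not constant, since a nonzero function cannot vanish on an open set. Hence $\gamma$ does not lie in a two-dimensional subspace. On a suitable interval,
$$\det(f_s,f_s',f_s'')=\det(\gamma,\gamma',\gamma'')^2\ne0.$$
Shorten the interval so that any three distinct $f_s$ are independent. By the claim for $r=2$, we may also assume that $t_2$ has a neighborhood in which $\operatorname{Im}f_s(x)=0$ implies $f_s(x)=0$, for all $s$ in the interval.

Choose $s_1<s_2<s_3$. By (9), there is $\xi\in\mathbb R^d$ such that the numbers $\operatorname{Im}df_{s_k}(t_2)\xi$ have signs $+,-,+$. For $x$ in a small open cone at $t_2$ around $\xi$, the numbers $\operatorname{Im}f_{s_k}(x)$ have the same signs. So there are $s\in(s_1,s_2)$ and $s'\in(s_2,s_3)$ with $f_s(x)=f_{s'}(x)=0$.

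Evaluation at $x$ thus has real rank at most one on $E$, for an open set of $x$. Hence $E$ is a real core, which contradicts $\dim E=e+2$.

*Step 6: A single real core.* Call nonzero $f,g\in V$ equivalent if $\lambda fg^*$ is real-valued for some constant $\lambda\neq0$. This is an equivalence relation. By Steps 4 and 5, each $F(\Gamma)$ is a real core, and the class of its nonzero elements does not change when one source moves. Since $\mathcal U$ is a product, the class is the same throughout $\mathcal U$.

Fix $g$ in this class and put $W=\{f\in V:fg^*\text{ is real-valued}\}$. This is a real core, and it contains a nonzero scalar multiple of every $F(\Gamma)$. For generic $\Gamma\in\mathcal U$, (F3) gives $e\le\max(w-R,0)$. Therefore
$$m(R)\le2q-e=\delta\le d,$$
a contradiction. ∎

## Appendix B: The case of linear arrays

We use Ax's theorem and two classical facts.

**Theorem B.1** (Ax [12])**.** *Let $y_1,\dots,y_N$ be holomorphic germs that are linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb C(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ over $\mathbb C$ is at least $N$ plus the rank of their Jacobian.*

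*Bertini's theorem* [13]: If a morphism from an irreducible complex variety to projective space has an image of dimension at least two, then the preimage of a general hyperplane is irreducible.

*Uniform position* [14, Ch. III]: The monodromy group of a general hyperplane section of an irreducible nondegenerate complex projective curve is the full symmetric group.

Consider (2) with $d=1$ and $R=I-1\ge2$, and assume (7). We show that the array is centro-symmetric. By Theorem III.2 this gives $w=I$, which completes Step 3.

Extend the graph of $t_0(\Gamma)$ to a complex hypersurface germ $Z\subset\mathbb C^I$. The determinant $D(t_0,\dots,t_R)=\det[e^{ip_jt_r}]$ vanishes on $Z$. Conjugation on the real graph shows that $D(-t_0,\dots,-t_R)$ vanishes on $Z$ too.

*1) $Z$ does not lie in a hyperplane with a real normal $\nu$.* Suppose it does. Then $\nu_0\ne0$, since $Z$ is a graph.

If the equation has the form $t_0-t_r=\text{const}$, fix $t_r$. The vectors $\mathbf a(t_0)$ and $\mathbf a(t_r)$ are independent. The other $I-2$ steering vectors generically complete them to a basis, which contradicts (7).

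Otherwise there is a real vector $u\perp\nu$ with distinct entries. Move within the hyperplane in the direction $iu$. By the rearrangement inequality, exactly one term of $D$ dominates. So $D$ does not vanish on the hyperplane, again a contradiction.

*2) Passage to Laurent polynomials.* Translate the array so that $p_1=0$. Let $\omega_1,\dots,\omega_\mu$ be a basis of the group generated by the $p_j$, and write $p_j=n_j^T\omega$. The set $\mathcal N=\{n_j\}$ contains $0$ and generates $\mathbb Z^\mu$. Put $z_r=(e^{i\omega_1t_r},\dots,e^{i\omega_\mu t_r})$.

By 1), the $\mu I$ functions $i\omega_kt_r$ on $Z$ are independent over $\mathbb Q$ modulo constants. Their transcendence degree is at most $I$, and their Jacobian has rank $I-1$. By Theorem B.1, the Zariski closure $Y$ of the image of $Z$ in $((\mathbb C\setminus\{0\})^\mu)^I$ has dimension at least $\mu I-1$. Hence $Y$ is an irreducible hypersurface on which both $\det[z_r^{n_j}]$ and $\det[z_r^{-n_j}]$ vanish.

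*3) Symmetry of the support.* A general point of $Y$ determines, up to scale, a Laurent polynomial $f$ supported in $\mathcal N$ that vanishes at $z_0,\dots,z_R$. This rational map $Y\to\mathbb{CP}^{I-1}$ is dominant, because on $Z$ the polynomial $f$ determines $t_1,\dots,t_R$ up to a discrete set.

Let $H_f$ be the zero set of $f$ in the torus. A general fiber of the map has dimension $I(\mu-1)$ and lies in $H_f^I$. If $\mu\ge2$, then $H_f^I$ is irreducible by Bertini's theorem, so $Y$ contains it. If $\mu=1$, uniform position shows that $Y$ contains all $I$-tuples of distinct points of $H_f$.

In both cases $\det[z_r^{-n_j}]$ vanishes on $H_f^I$. Hence some nonzero $g$ supported in $-\mathcal N$ vanishes on $H_f$. A general $f$ is squarefree and has support $\mathcal N$, so $g=fh$ for a Laurent polynomial $h$.

Newton polytopes add under multiplication, and in no direction is that of $g$ wider than that of $f$. Thus $h$ is a monomial. A translate of $\mathcal N$ then equals $-\mathcal N$, and the array is centro-symmetric. ∎

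## Appendix C: Proof of Theorem III.3

Translating $\Omega$ or the array does not affect the existence of ghosts. So assume $0\in\Omega$, and put $V_\varepsilon=\{x\mapsto f(\varepsilon x):f\in V\}$. If $x$ ranges over a fixed ball and $\varepsilon$ is small, then $\varepsilon x\in\Omega$, and distinct $x$ give non-proportional steering vectors. We describe sources by their rescaled coordinates $x$.

We use the least space $\Pi$ of de Boor and Ron [15]. It is spanned by the lowest-order nonzero Taylor terms of the real sums $g(x)=\sum_jg_je^{p_j^Tx}$. It is graded and has dimension $I$. Its part of degree at most $k$ has dimension equal to the rank of the matrix $[p_j^{\,\alpha}]$, $|\alpha|\le k$. In particular, it contains all affine functions.

If $g$ has lowest term $\pi$ of degree $k$, then $(i\varepsilon)^{-k}g(i\varepsilon x)$ belongs to $V_\varepsilon$ and tends to $\pi$. Hence $V_\varepsilon$ has a basis that converges to a basis of $\Pi$, locally uniformly with derivatives.

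*1) No convex quadric.* Place the origin at the center of a largest centro-symmetric subarray. Then $V$ contains a $w$-dimensional space of real-valued functions.

The quadratic forms in $\Pi$ have the matrices $\sum g_jp_jp_j^T$, where $\sum g_j=0$ and $\sum g_jp_j=0$. If none were positive definite, separation would give a nonzero positive semidefinite $Q$ orthogonal to all of them. Then $p^TQp$ would agree with an affine function on the sensors, contrary to assumption. So $\Pi$ contains a positive definite form $\pi_2$.

Since $I>\binom{d+2}{2}$, $\Pi$ also contains a nonzero form $h$ of degree at least three. Take $\eta$ small, with $\eta h$ negative on some ray, and consider $\pi_2-1+\eta h$. In the shell $N=\{1/2\le\pi_2\le2\}$, its zero set is a smooth sphere along which the gradient is nonzero. It also changes sign outside $N$.

A general $\pi\in\Pi$ close to this polynomial has the same properties; call its sphere $O$. Moreover, $\pi$ has the maximal degree in $\Pi$ and is irreducible by Bertini's theorem. An element of $\Pi$ that vanishes on $O$ is divisible by $\pi$, and so is a constant multiple of $\pi$.

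We can therefore choose zeros $x_1,\dots,x_{I-1}$ of $\pi$ that impose independent conditions on $\Pi$, as follows. If $R$ is odd, all of them lie on $O$. If $R$ is even, $x_1$ lies outside $N$ and the others lie on $O$. In either case, an odd number of $x_1,\dots,x_R$ lie on $O$.

Take $\varepsilon$ small, perturb the $x_r$ slightly and arbitrarily, and let $\Gamma$ consist of the first $R$ of them. The function $f\in V_\varepsilon$ that vanishes at all $I-1$ points is, after scaling, $C^1$-close to $\pi$. So the zero set of $\operatorname{Re}f$ in $N$ is a smooth sphere $O'$ that contains an odd number of sources.

The real space $\mathcal L=\{\operatorname{Re}g:g\in L(\Gamma)\}$ has the same common zeros as $L(\Gamma)$. The purely imaginary functions in $L(\Gamma)$ form a space of dimension at least $w-R$. Hence $\dim\mathcal L\le m(R)=d$.

If $\delta<d$, Lemma A.1 completes the proof. Otherwise, for generic $\Gamma$, the differentials of $\mathcal L$ have rank $d$ at every source. Extend $\operatorname{Re}f$ to a basis of $\mathcal L$. The other $d-1$ basis functions define a map $O'\to\mathbb R^{d-1}$, and the sources on $O'$ are regular zeros of this map. Its degree modulo two is zero, so it has a further zero. That zero is a ghost. This holds for almost every $\Gamma$ in an open set.

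*2) Sensors on an ellipse.* After an affine change, the sensors lie on the unit circle. Here $m(R)=2$ means either $R=I-1$ and $w<I$, or $R=I-2$ and $w=I$. In the second case the center of symmetry is the origin, so $V$ is closed under conjugation.

Every sum $g$ satisfies $\Delta g=g$, so $\Pi$ consists of harmonic polynomials. Put $k=\lfloor(I-1)/2\rfloor$. Polynomials of degree at most $k$ have rank $2k+1$ on $I$ points of a circle. Hence $\Pi$ contains all harmonic polynomials of degree at most $k$.

Identify the plane with $\mathbb C$ and, in the spirit of Wilmshurst's example [16], put
$$u=\operatorname{Im}z^k,\qquad v=\operatorname{Im}\big(\lambda(z-z_0)^k\big).$$
Each function vanishes on $k$ lines. For general $\lambda$ and $z_0$ they have $k^2$ regular common zeros, and $k^2\ge I$ because $I\ge7$.

Choose $f,g\in V_\varepsilon$ close to $u,v$. If $R=I-1$, let $\Phi$ be the function $f+ig\in V_\varepsilon$. If $R=I-2$, take $f$ and $g$ real-valued and let $\Phi$ be the pair $(f,g)$. As a map to $\mathbb R^2$, $\Phi$ has $I$ regular zeros, which persist under small perturbations of the same type. Their steering vectors are annihilated by $I-R$ independent functionals, so they span a space of dimension $j\le R$.

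Choose $\Phi$ to maximize $j$ in a small open neighborhood, and select $j$ of these zeros with independent steering vectors. After any sufficiently small displacement of the selected points, a small perturbation of $\Phi$ vanishes at them. By maximality, the steering vectors of its $I$ zeros still span a space of dimension $j$. The remaining $I-j\geq1$ zeros are therefore ghosts.

Ghosts thus occur on an open set of $j$ sources. They remain ghosts when $R-j$ generic sources are added. ∎
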